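\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\grph}{\operatorname{grph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\clm}{\operatorname{clm}}
\newcommand{\hreg}{\operatorname{hreg}}
\newcommand{\ohreg}{\overline{\operatorname{hreg}}}
\newcommand{\uhreg}{\operatorname{u.hreg}}
\newcommand{\ussreg}{\operatorname{u.ssreg}}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

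\title[Uniform hemiregularity of variational inequalities]
{A transposition theorem for the uniform hemiregularity of variational
inequalities with application to constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Uniform hemiregularity, introduced by Uderzo, asks that a perturbed
inclusion have at least one solution obeying a certain error bound.
We prove that, for variational inequalities over $C^2$-cone reducible sets
with an ample parameterization, it forces every nearby solution to obey
that bound, with the same modulus. In particular, it implies isolated
calmness. The modulus is the reciprocal of an inf-sup constant computed on
critical cones, and this constant is the exact radius of the property under
continuous calm perturbations. The proof rests on a transposition identity
for the normal cones of an arbitrary closed convex set, which also extends
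Cottle's theorem on completely-$Q$ matrices to all closed convex cones, with
sharp constants. At a local minimizer of a nonlinear or semidefinite
program, the Karush--Kuhn--Tucker mapping is shown to be uniformly
hemiregular exactly when the strict Robinson condition and the strong
second-order sufficient condition hold.
\end{abstract}

\maketitle


\section{Introduction}

For a square system of linear equations, existence and uniqueness of
solutions come together. They even come with the same constant, because a
matrix and its transpose have the same least singular value. When equations
are replaced by variational inequalities, as constrained optimization
requires, this link breaks. A linear complementarity problem may be solvable
for every right-hand side while its homogeneous version has a ray of
solutions (see \cite{CoPaSt92}). One would like to know how much solvability
is needed to restore the link.

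Metric regularity is known to be enough. Dontchev and Rockafellar
\cite{DonRoc96} proved that it implies strong regularity for variational
inequalities over polyhedra. Ma and Sun \cite{MaSun25} recently extended
this to all $C^2$-cone reducible sets, and showed that it fails for general
convex sets; see also \cite{OuyMil26} for definable subdifferentials.
However, metric regularity demands solvability near every point in a whole
neighbourhood of the graph. Hemiregularity, also called semiregularity,
demands it at one point only. It does not imply that solutions are isolated,
and it is unstable under small perturbations, which makes criteria for it
hard to obtain (see \cite{CiFaKr19}).

In connection with exact penalization, Uderzo \cite{Uder17} introduced an
intermediate property. A mapping $\Theta$ is uniformly hemiregular at
$(\bar p,\bar x)$ if it is hemiregular, with common constants, at the pairs
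$(\bar p,x)$ with $x$ near $\bar x$ in the single fibre $\Theta(\bar p)$.
For a variational inequality, this fibre consists of the parameters for
which $\bar p$ remains a solution. The question addressed here is the
following: {\it does uniform hemiregularity, which controls only the nearest
solution of a variational inequality, say anything about the other
solutions?}

We show that it controls all nearby solutions, with no loss in the modulus
(Theorem \ref{thm:main}). We also obtain a necessary and sufficient
condition for it, a formula for its modulus, and a radius theorem (Corollary
\ref{cor:radius}). To the best of our knowledge, the question has not been
considered before. The results apply to problems that are not metrically
regular, where neither the theorems of \cite{DonRoc96,MaSun25} nor the
implicit multifunction theorem of \cite{Uder17} can be used.

Section \ref{Sect:2} gives the definitions and two examples that delimit
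what can be true. Section \ref{Sect:3} proves the transposition theorem and
derives its consequences for complementarity problems. The main result is
established in Section \ref{Sect:4}, where it is also compared with earlier
work. Section \ref{Sect:5} applies it to Karush--Kuhn--Tucker (KKT) systems.

We write $\ball{a}{r}$ for a closed ball and $\grph\Theta$ for the graph of
$\Theta$. For a closed convex set $D$, $N_D(v)$ is the normal cone at $v$
(empty if $v\notin D$) and $\ri D$ is the relative interior. The negative
polar of a cone $K$ is $K^\circ$. The space $\R^n$ is paired with itself by
the standard inner product and carries two arbitrary norms: $\|\cdot\|$ for
unknowns and $\|\cdot\|_Y$ for right-hand sides. The resulting normed spaces
are denoted by $P$ and $Y$, and $\|\cdot\|_{Y^*}$ is the norm dual to
$\|\cdot\|_Y$. We agree that $\inf\varnothing=+\infty$, $1/0=+\infty$ and
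$1/(+\infty)=0$.


\section{Uniform hemiregularity and reducible variational inequalities}
\label{Sect:2}

\begin{definition}\label{def:reg}
Let $X$ be a Banach space, let $\Theta:P\rightrightarrows X$ and let
$(\bar p,\bar x)\in\grph\Theta$. At $(\bar p,\bar x)$, the mapping $\Theta$
is called
\begin{itemize}
\item[(i)] {\it hemiregular} if, for some $\kappa>0$ and all $x$ near
$\bar x$,
$$\dist(\bar p,\Theta^{-1}(x))\le\kappa\|x-\bar x\|;$$
\item[(ii)] {\it uniformly hemiregular} if, for some $\kappa>0$ and all $x$
near $\bar x$,
$$\dist(\bar p,\Theta^{-1}(x))\le\kappa\dist(x,\Theta(\bar p));$$
\item[(iii)] {\it uniformly strongly subregular} if, for some $\kappa>0$ and
all $(p,x)\in\grph\Theta$ near $(\bar p,\bar x)$,
$$\|p-\bar p\|\le\kappa\dist(x,\Theta(\bar p)).$$
\end{itemize}
The infima of the admissible $\kappa$ are denoted by
$\hreg(\Theta,(\bar p,\bar x))$, $\uhreg\Theta$ and $\ussreg\Theta$,
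respectively. We also put
$$
 \ohreg\,\Theta=\inf_{\rho>0}\sup\{\hreg(\Theta,(\bar p,x)):\
 x\in\Theta(\bar p)\cap\ball{\bar x}{\rho}\}.
$$
\end{definition}

Property (ii) is the one introduced in \cite{Uder17}, in the equivalent form
given in Remark 2.2 there. Clearly $\ohreg\,\Theta\le\uhreg\Theta$. Property
(iii) bounds all nearby solutions, but does not assert that any exist. It
implies that $\Theta^{-1}$ has the isolated calmness property, and in
particular that $\bar p$ is isolated in $\Theta^{-1}(\bar x)$.

Consider the variational inequality
$$
   0\in f(p,x)+\partial g(p)   \leqno({\mathcal V})
$$
and the multifunction $\cR:P\rightrightarrows X$ that it defines,
$$
   \cR(p)=\{x\in X:\ 0\in f(p,x)+\partial g(p)\}.
$$
The letters are those of \cite{Uder17}, so $\cR^{-1}(x)$ is the set of
solutions $p$ for a given $x$. We fix $(\bar p,\bar x)\in\grph\cR$ and assume
that $f:P\times X\to Y$ is continuously differentiable. The function $g$
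will be of the following type.

\begin{definition}
A function $g:P\to\R\cup\{+\infty\}$, finite at $\bar p$, is {\it reducible}
at $\bar p$ if
$$
   g(p)=g(\bar p)+h(G(p))\quad\hbox{for all $p$ near $\bar p$},
$$
where $h$ is the support function of a nonempty closed convex set
$D\subseteq Y$, and $G$ is a $C^2$ mapping with $G(\bar p)=0$ and
$\nabla G(\bar p)=I$.
\end{definition}

Here $\partial g$ is the Fr\'echet subdifferential, which is the usual one
when $g$ is convex. Near $\bar p$ it equals
$\nabla G(p)^T\partial h(G(p))$. In particular, $D=\partial g(\bar p)$.

Every function $h_0\circ\Xi$ is reducible when $h_0$ is proper, closed and
sublinear and $\Xi$ is a $C^2$ submersion with $\Xi(\bar p)=0$. Indeed, one
completes $\Xi$ to a local diffeomorphism and normalizes its derivative.
This covers the indicator functions of $C^2$-cone reducible sets
\cite[Definition 3.135]{BonSha00}, such as polyhedra, second-order cones and
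semidefinite cones. It also covers convex polyhedral functions. Composite
structures of this kind go back to \cite{Shap03}. A $C^2$ summand of $g$ can
be absorbed in $f$.

For reducible $g$, put
\begin{equation}\label{eq:data}
\begin{gathered}
 y(x)=-f(\bar p,x),\qquad \bar v=y(\bar x)\in D,\\
 A=\nabla_pf(\bar p,\bar x)+\nabla^2\ip{\bar v}{G}(\bar p),\qquad
 B=\nabla_xf(\bar p,\bar x).
\end{gathered}
\end{equation}
Thus $\cR(\bar p)=y^{-1}(D)$. If $g$ is the indicator of a convex set $S$,
then $N_D(v)$ is the critical cone $T_S(\bar p)\cap v^\perp$.

\begin{lemma}\label{lem:red}
Let $g$ be reducible at $\bar p$. For $z$ near $0$ and $p=G^{-1}(z)$, set
$$
   r(x,v,z)=f(p,x)-f(\bar p,x)+(\nabla G(p)^T-I)v-Az.
$$
Then $x\in\cR(p)$ iff there is $v\in D$ such that
\begin{equation}\label{eq:red}
   y(x)=v+Az+r(x,v,z),\qquad z\in N_D(v).
\end{equation}
In this case $v=-\nabla G(p)^{-T}f(p,x)$. Moreover, for every $\epsilon>0$
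and all $(x,v,z)$ close enough to $(\bar x,\bar v,0)$,
$$
  \|r(x,v,z)\|_Y\le\epsilon\|z\|,\qquad
  (1+\epsilon)^{-1}\|z\|\le\|p-\bar p\|\le(1+\epsilon)\|z\|.
$$
\end{lemma}

\begin{proof}
The equation in \eqref{eq:red} is a rearrangement of
$f(p,x)+\nabla G(p)^Tv=0$, and $v\in\partial h(z)$ iff $z\in N_D(v)$. The
mapping $r$ is $C^1$, with $r(x,v,0)=0$ and $\nabla_zr(\bar x,\bar v,0)=0$.
The estimates follow from the mean value inequality and from
$\nabla G(\bar p)=I$.
\end{proof}

The next examples show that both uniformity and reducibility are needed in
order to pass from existence to isolation.

\begin{example}\label{ex:Q} (Hemiregularity does not isolate the solution)
Let $\cR(p)=Mp+N_{\R^3_+}(p)$, where
$$
  M=\begin{pmatrix}-1&2&1\\2&-1&1\\1&1&0\end{pmatrix}.
$$
Matrices of this kind are familiar in the theory of $Q$-matrices (see
\cite{CoPaSt92}). The inclusion $-q\in\cR(p)$ means that $p$ and $Mp+q$ are
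nonnegative and orthogonal. By symmetry, assume $q_1\le q_2$. A solution is
given by
\begin{itemize}
\item $p=0$, if $q\ge0$;
\item $p=(t,0,t-q_1)$ with $t=\max\{q_1,-q_3\}$, if $q_3<0$;
\item $p=(t,q_2+2t,0)$ with $t=\max\{0,-(q_1+2q_2)/3\}$, if $q_1<0\le q_3$.
\end{itemize}
Hence $\cR$ is hemiregular at $(0,0)$. Yet $0\in\cR(0,0,t)$ for all $t\ge0$.
\end{example}

\begin{example} (Reducibility cannot be replaced by convexity)
Keep $M$ as above and note that $\det(M-I)=8$. Let $p_+$ be the positive
part of $p$. It is the gradient of the convex piecewise quadratic function
$g(p)=\frac12\ip{p_+}{p_+}$. Put
$$
   \cR(p)=(M-I)^{-1}p+\nabla g(p)=(M-I)^{-1}(Mp_++p-p_+).
$$
The pairs $(p_+,p-p_+)$ run through $\grph N_{\R^3_+}$, so $\cR$ is
hemiregular at $(0,0)$ by Example \ref{ex:Q}. Being single-valued, it is
uniformly hemiregular there. Yet it vanishes on the ray through $(-1,-1,1)$.
\end{example}


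\section{A transposition theorem for normal cones}\label{Sect:3}

In this section $D\subseteq Y$ is any closed convex set, $\bar v\in D$, and
$A:P\to Y$ is any linear mapping. For a closed convex cone $K\subseteq\R^n$,
define
$$
 s(A,K)=\inf_{\substack{z\in K\\ \|z\|=1}}\
        \max_{\substack{u\in K\\ \|u\|_{Y^*}\le1}}\ip{Az}{u},
 \qquad
 s^*(A,K)=\inf_{\substack{u\in K\\ \|u\|_{Y^*}=1}}\
        \max_{\substack{z\in K\\ \|z\|\le1}}\ip{Az}{u}.
$$
Both lie in $[0,+\infty]$, and for $K\ne\{0\}$ both are $1$-Lipschitz in
$A$. For Euclidean norms they are the restricted singular values of $A$ and
$A^T$ (see \cite{AmeLot14}). In general they differ: for $K=\R^2_+$ and
$Az=(z_1+z_2,0)$ one finds $s=1$ and $s^*=0$. Set
$$
 \sigma=\sigma(A)=\sup_{\rho>0}\ \inf_{v\in D\cap\ball{\bar v}{\rho}}
 s(A,N_D(v)),\qquad
 \sigma^*=\sup_{\rho>0}\ \inf_{v\in D\cap\ball{\bar v}{\rho}}s^*(A,N_D(v)).
$$
We shall use the closedness of $\grph N_D$ and the standard formula
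\begin{equation}\label{eq:dirder}
 \lim_{t\to0^+}\frac{\dist(v+td,D)}{t}=\dist(d,N_D(v)^\circ)=
 \max_{\substack{u\in N_D(v)\\ \|u\|_{Y^*}\le1}}\ip{d}{u},
 \qquad v\in D,\ d\in Y.
\end{equation}

The first lemma shows that a lower bound on $s$ controls all solutions and,
as a consequence, produces one.

\begin{lemma}\label{lem:deg}
Let $0\le\mu<c$ and $\rho>0$, and suppose that $s(A,N_D(v))\ge c$ for all
$v\in D\cap\ball{\bar v}{\rho}$. Put
$$
  W=\{(v,z)\in\grph N_D:\ \|v-\bar v\|_Y\le\rho,\ \|z\|\le\rho\}.
$$
There is $\delta>0$ such that, for every continuous $r:W\to Y$ with
$\|r(v,z)\|_Y\le\mu\|z\|$, the system
\begin{equation}\label{eq:model}
    y=v+Az+r(v,z),\qquad (v,z)\in W,
\end{equation}
has the following properties:
\begin{enumerate}
\item[(i)] every solution satisfies $(c-\mu)\|z\|\le\dist(y,D)$;
\item[(ii)] a solution exists for every $y\in\ball{\bar v}{\delta}$.
\end{enumerate}
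\end{lemma}

\begin{proof}
(i) Choose $u\in N_D(v)$ with $\|u\|_{Y^*}\le1$ and $\ip{Az}{u}\ge c\|z\|$.
For every $v'\in D$,
$$
  \|y-v'\|_Y\ge\ip{y-v'}{u}\ge\ip{y-v}{u}\ge(c-\mu)\|z\|.
$$

(ii) Let $\Pi$ be the Euclidean projection onto $D$. For $w\in\R^n$ write
$v=\Pi(w)$ and $z=w-\Pi(w)\in N_D(v)$. Let $\Omega\subseteq Y$ be an open
ball centred at $\bar v$, with radius $\eta$ so small that $(v,z)\in W$ for
all $w\in\overline\Omega$. Define
$$
   H_\tau(w)=v+Az+\tau r(v,z),\qquad w\in\overline\Omega,\ \tau\in[0,1].
$$
If $y=H_\tau(w)$, then (i) gives $\|z\|\le\|y-\bar v\|_Y/(c-\mu)$. Also
$\|v-\bar v\|_Y\le\|y-\bar v\|_Y+(\|A\|+\mu)\|z\|$. Hence
$$
   \|w-\bar v\|_Y\le c_1\|H_\tau(w)-\bar v\|_Y,
$$
with $c_1\ge1$ independent of $r$ and $\tau$. Put $\delta=\eta/(2c_1)$. The
Brouwer degree $\deg(H_\tau,\Omega,y)$ is then defined, and it takes the same
value for all $\tau\in[0,1]$ and $y\in\ball{\bar v}{\delta}$.

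We compute it for $\tau=0$ at a point
$y_0\in\ri D\cap\ball{\bar v}{\delta}$. By (i), $H_0(w)=y_0$ forces $z=0$,
so the only solution is $w=y_0\in\Omega$. Near $y_0$, $\Pi$ coincides with
the projection onto the affine hull of $D$, so $H_0$ is affine there. Its
linear part is nonsingular, because the solution is isolated. The degree is
therefore $\pm1$, and (ii) follows.
\end{proof}

The second lemma shows that the existence of one controlled solution gives a
lower bound on $s^*$.

\begin{lemma}\label{lem:dual}
Let $v\in D$, $\kappa>0$ and $\epsilon\ge0$. Suppose that for every $y$ near
$v$ there is $(v',z)\in\grph N_D$ with
$$
   \|y-v'-Az\|_Y\le\epsilon\|z\|,\qquad \|z\|\le\kappa\|y-v\|_Y.
$$
Then $s^*(A,N_D(v))\ge\kappa^{-1}-\epsilon$.
\end{lemma}

\begin{proof}
Take $u\in N_D(v)$ with $\|u\|_{Y^*}=1$, and choose $d$ with
$\|d\|_Y=\ip{d}{u}=1$. For small $t>0$, let $(v_t,z_t)$ correspond to
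$y=v+td$. Then $\|z_t\|\le\kappa t$, and so $v_t\to v$ as $t\to0^+$. Since
$\ip{v_t-v}{u}\le0$,
$$
  t=\ip{y-v}{u}\le\ip{y-v_t}{u}\le\ip{Az_t}{u}+\epsilon\kappa t.
$$
A cluster point $z$ of $z_t/(\kappa t)$ thus satisfies $z\in N_D(v)$,
$\|z\|\le1$ and $\ip{Az}{u}\ge\kappa^{-1}-\epsilon$.
\end{proof}

\begin{theorem}\label{thm:transp}
For every closed convex set $D$, every $\bar v\in D$, every $A$ and every
pair of norms, one has $\sigma=\sigma^*$.
\end{theorem}

\begin{proof}
Let $0<c<\sigma$ and apply Lemma \ref{lem:deg} with $\mu=0$. Every $v\in D$
with $\|v-\bar v\|_Y<\delta$ then satisfies the hypothesis of Lemma
\ref{lem:dual} with $\kappa=1/c$ and $\epsilon=0$. Hence $\sigma^*\ge c$,
which proves $\sigma^*\ge\sigma$. Replacing $A$ by $A^T$ and interchanging
the norms $\|\cdot\|$ and $\|\cdot\|_{Y^*}$ interchanges $s$ and $s^*$. This
gives the opposite inequality.
\end{proof}

For cones the statement becomes global. By the exposed faces of a closed
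convex cone $K$ we mean the sets $K\cap v^\perp$ with $v\in K^\circ$,
including $K$ itself.

\begin{corollary}\label{cor:cottle}
Let $K$ be a closed convex cone, let $\kappa>0$, and consider the
complementarity problem $y\in Az+N_K(z)$. The following are equivalent:
\begin{enumerate}
\item[(i)] for every $y$, some solution satisfies
$\|z\|\le\kappa\dist(y,K^\circ)$;
\item[(ii)] for every $y$, all solutions satisfy
$\|z\|\le\kappa\dist(y,K^\circ)$;
\item[(iii)] $s(A,F)\ge1/\kappa$ for every exposed face $F$ of $K$;
\item[(iv)] $s^*(A,F)\ge1/\kappa$ for every exposed face $F$ of $K$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $D=K^\circ$ and $\bar v=0$. Then $N_D(v)=K\cap v^\perp$ for $v\in D$,
and $z\in N_D(v)$ iff $v\in N_K(z)$. Each exposed face occurs for
arbitrarily small $v$, so (iii) and (iv) are equivalent by Theorem
\ref{thm:transp}. By Lemma \ref{lem:deg} and homogeneity, (iii) implies (i)
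and (ii). By Lemma \ref{lem:dual}, (i) implies (iv). Finally, if
$z\in N_D(v)$ and $t>0$, then $tz$ solves the problem for $y=v+tAz$. Thus
(ii) implies (iii), by \eqref{eq:dirder}.
\end{proof}

\begin{remark}
For $K=\R^n_+$, conditions (i), (iii) and (iv), with $\kappa$ left
unspecified, describe the completely-$Q$, strictly semimonotone and
completely-$S$ matrices, respectively. That these classes coincide is
Cottle's theorem \cite{Cott80} (see also \cite{CoPaSt92}, and
\cite{ReiWil88} for the invariance under transposition). It is the closest
precedent of Theorem \ref{thm:transp} known to us. The new points are the
passage to arbitrary convex sets and the equality of the constants.
Computing a degree at a right-hand side having a single trivial solution is
a classical device in complementarity theory. Ma and Sun
\cite[Section 3]{MaSun25} use it at points of $\ri D$ for mappings of the
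form $H_0$, under the assumption that they are open and discrete.
\end{remark}

When $A$ is symmetric, the positivity of $\sigma$ can be tested on one cone.
This will be needed in Section \ref{Sect:5}.

\begin{proposition}\label{pro:sym}
Let $K=N_D(\bar v)$ and $L=K\cap(-K)$.
\begin{enumerate}
\item[(i)] If $\sigma>0$, then $d\in Az+N_K(z)$ is solvable for every $d$,
and $s(A,F)>0$ for every exposed face $F$ of $K$, in particular for $F=L$.
\item[(ii)] If $A$ is symmetric, then $\sigma>0$ iff
\begin{equation}\label{eq:sym}
  \ip{Az}{z}>0\quad\hbox{for all $z\in K\setminus\{0\}$ with $Az\perp L$}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $0<c<\sigma$. For small $t>0$, Lemma \ref{lem:deg} gives
$(v_t,z_t)\in\grph N_D$ with $\bar v+td=v_t+Az_t$ and
$c\|z_t\|\le\dist(\bar v+td,D)$. Along a sequence $t\to0^+$ we have
$z_t/t\to z\in K$ and $(v_t-\bar v)/t\to d-Az\in K^\circ$. From
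$\ip{z_t}{v_t-\bar v}\ge0$ we get $\ip{z}{d-Az}\ge0$, so $d-Az\in N_K(z)$.
By \eqref{eq:dirder}, $c\|z\|\le\dist(d,K^\circ)$. Corollary
\ref{cor:cottle} now applies. Any $\ell\in-\ri K^\circ$ vanishes on $L$ and
is positive on $K\setminus L$, so $L$ is an exposed face.

(ii) Suppose $\sigma=0$. There are $v_k\to\bar v$ and unit vectors
$z_k\in N_D(v_k)$ for which the inner maximum in $s(A,N_D(v_k))$ tends to
$0$. We may assume $z_k\to z\in K$. The subspace $L=(D-D)^\perp$ lies in
every $N_D(v_k)$. Testing with $u\in L$ and with positive multiples of $z_k$
gives $Az\perp L$ and $\ip{Az}{z}\le0$. So \eqref{eq:sym} fails.

Suppose $\sigma>0$, and put $V=\{z:Az\perp L\}$. By (i), $L\cap V=\{0\}$.
Hence $\R^n=L\oplus V$ and $K=L+(K\cap V)$. We may assume $K\cap V\ne\{0\}$.
With $\ell$ as above, $\{z\in K\cap V:\ip{\ell}{z}=1\}$ is a compact base of
$K\cap V$. Let $z_0$ minimize $\ip{Az}{z}$ on this base, with value $m$. By
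the first-order optimality condition, $v=m\ell-Az_0$ is nonpositive on
$K\cap V$. It also vanishes on $L$ and at $z_0$. So $F=K\cap v^\perp$ is an
exposed face containing $z_0$, and $\ip{Az_0}{u}=m\ip{\ell}{u}$ for
$u\in F$. Since $s(A,F)>0$, it follows that $m>0$.
\end{proof}

In infinite dimensions Theorem \ref{thm:transp} fails, as the unilateral
shift with $D=\{0\}$ shows. It survives for operators satisfying a
G{\aa}rding inequality. The next result is not used in later sections.

\begin{theorem}
Let $P=Y$ be a real separable Hilbert space. Let $A=A_0+T$, where $T$ is
linear and compact, and $A_0$ is linear and bounded with
$\ip{A_0z}{z}\ge\gamma\|z\|^2$ for some $\gamma>0$. Then Theorem
\ref{thm:transp} and Corollary \ref{cor:cottle} remain true.
\end{theorem}

\begin{proof}
The adjoint of $A$ has the same form. Lemma \ref{lem:deg}(i) is unchanged,
and in Lemma \ref{lem:dual} one takes a weak cluster point. So it suffices
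to prove Lemma \ref{lem:deg}(ii) for $r=0$.

Let $h$ be the support function of $D$. By strong maximal monotonicity,
$S=(A_0+\partial h)^{-1}$ is everywhere defined and $\gamma^{-1}$-Lipschitz.
Choose $\eta\in(0,\rho]$ and $\delta\in(0,c\eta)$ with
$\delta+\|A\|\eta\le\rho$, and put $\Omega=\{z:\|z\|<\eta\}$. Let
$y\in\ball{\bar v}{\delta}$. A fixed point $z\in\overline\Omega$ of the
compact mapping $z\mapsto S(y-Tz)$ gives the solution $(y-Az,z)$ of
\eqref{eq:model}. It therefore satisfies $c\|z\|\le\dist(y,D)<c\eta$. So the
Leray--Schauder degree of $z\mapsto z-S(y-Tz)$ on $\Omega$ at $0$ does not
depend on $y$. We show that it is $\pm1$.

Take $(d_k)_{k\ge1}$ dense in $D\cap\ball{\bar v}{\delta}$ and put
$w=\sum_k2^{-k}d_k$. A normal to $D$ at $w$ is orthogonal to every $d_k-w$.
Hence $N_D(w)$ is the subspace $L=(D-D)^\perp$. For $t\in(0,1]$, let
$S_t(e)=S(w+te)/t$. These mappings are $\gamma^{-1}$-Lipschitz and vanish at
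$0$. Let $S_0(e)$ be the unique $z\in L$ with $e-A_0z\perp L$.

Fix $e$, and write $z_t=S_t(e)$, $z=S_0(e)$ and $v_t=w+t(e-A_0z_t)$. Then
$z_t\in N_D(v_t)$ and $v_t\to w$ as $t\to0^+$, so all weak cluster points of
$z_t$ lie in $L$. Moreover $e-A_0z_t\perp L$ and $\ip{e-A_0z_t}{z_t}\ge0$.
Consequently
$$
  \gamma\|z_t-z\|^2\le\ip{A_0(z_t-z)}{z_t-z}\le\ip{e-A_0z}{z_t}\to0.
$$
Thus $(t,z)\mapsto S_t(-Tz)$ is a compact homotopy on
$[0,1]\times\overline\Omega$. Its only fixed point is $0$: for $t>0$ because
$\dist(w,D)=0$, and for $t=0$ because $s(A,L)\ge c$. At $t=0$ it is linear,
so the degree is $\pm1$.
\end{proof}


\section{An implicit multifunction theorem with exact modulus}
\label{Sect:4}

We return to $({\mathcal V})$, with $P=\R^n$. The constants $\sigma$ and
$\sigma^*$ are now those associated with $D=\partial g(\bar p)$ and with the
data \eqref{eq:data}. Given a continuous mapping $e:P\to Y$ with
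$e(\bar p)=0$, let $\cR_e$ be the multifunction obtained by replacing
$f(p,x)$ with $f(p,x)+e(p)$, and put
$$
  \clm e=\limsup_{p\to\bar p}\frac{\|e(p)\|_Y}{\|p-\bar p\|}.
$$

\begin{theorem}\label{thm:main}
Let $f$ be continuously differentiable, let $g$ be reducible at $\bar p$,
and let $\bar x\in\cR(\bar p)$.
\begin{enumerate}
\item[(i)] Choose $\|\cdot\|_Y$ so that $\|Bx\|_Y\le\|x\|$ for all $x$. If
$\clm e<\sigma$, then
$$
   \max\{\uhreg\cR_e,\ \ussreg\cR_e\}\le\frac1{\sigma-\clm e}.
$$
\item[(ii)] Suppose that the parameterization is ample, i.e. $B$ is onto.
Choose the quotient norm $\|y\|_Y=\inf\{\|x\|:Bx=y\}$, so that
$\|u\|_{Y^*}=\|B^*u\|$. Then
\begin{equation}\label{eq:main}
   \ohreg\,\cR=\uhreg\cR=\ussreg\cR=\frac1\sigma=\frac1{\sigma^*}.
\end{equation}
In particular, $\cR$ is uniformly hemiregular at $(\bar p,\bar x)$ iff it is
uniformly strongly subregular there, iff $\sigma>0$. In that case
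$\cR^{-1}$ has the isolated calmness property at $(\bar x,\bar p)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $\clm e<\mu<c<\sigma$ and $\epsilon>0$. By Lemma \ref{lem:red}, we
can choose $\rho>0$ so small that Lemma \ref{lem:deg} applies to each of the
remainders
$$
   (v,z)\mapsto r(x,v,z)+e(G^{-1}(z)),\qquad x\in\ball{\bar x}{\rho},
$$
and that $\|G^{-1}(z)-\bar p\|\le(1+\epsilon)\|z\|$ for $\|z\|\le\rho$. The
mapping $y(\cdot)$ is $(1+\epsilon)$-Lipschitz near $\bar x$, and
$\cR_e(\bar p)=y^{-1}(D)$. Hence, for $x$ near $\bar x$,
$$
   \dist(y(x),D)\le(1+\epsilon)\dist(x,\cR_e(\bar p)).
$$
By Lemma \ref{lem:deg}(i), each solution $(v,z)$ of \eqref{eq:model} with
$y=y(x)$ thus yields a point $p=G^{-1}(z)\in\cR_e^{-1}(x)$ with
$$
   \|p-\bar p\|\le\frac{(1+\epsilon)^2}{c-\mu}\dist(x,\cR_e(\bar p)).
$$
Since $\delta$ in Lemma \ref{lem:deg} does not depend on the remainder, such
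a solution exists for all $x$ near $\bar x$. Conversely, every
$(p,x)\in\grph\cR_e$ near $(\bar p,\bar x)$ arises in this way, because
$v=-\nabla G(p)^{-T}(f(p,x)+e(p))$ is then near $\bar v$. Letting
$\epsilon\to0$, $\mu\to\clm e$ and $c\to\sigma$ proves both estimates.

(ii) In view of (i) with $e=0$, of Theorem \ref{thm:transp} and of
$\ohreg\,\cR\le\uhreg\cR$, it suffices to show that
\begin{equation}\label{eq:lower}
    \ohreg\,\cR\ge1/\sigma^*,\qquad \ussreg\cR\ge1/\sigma.
\end{equation}
Fix $\epsilon>0$. By the Lyusternik--Graves theorem (see \cite{DonRoc14})
and the choice of the norm,
\begin{equation}\label{eq:LG}
  \dist(x,y^{-1}(w))\le(1+\epsilon)\|y(x)-w\|_Y
  \quad\hbox{for all $(x,w)$ near $(\bar x,\bar v)$}.
\end{equation}

Let $\kappa>\ohreg\,\cR$, and take $v\in D$ close to $\bar v$. By
\eqref{eq:LG}, there is $x_0$ close to $\bar x$ with $y(x_0)=v$. Then
$x_0\in\cR(\bar p)$ and $\hreg(\cR,(\bar p,x_0))<\kappa$. For $w$ near $v$,
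choose $x\in y^{-1}(w)$ and then $p\in\cR^{-1}(x)$ with
$$
  \|x-x_0\|\le(1+2\epsilon)\|w-v\|_Y,\qquad
  \|p-\bar p\|\le\kappa\|x-x_0\|.
$$
Lemma \ref{lem:red} provides a pair $(v',z)\in\grph N_D$, which tends to
$(v,0)$ as $w\to v$, such that
$$
  \|w-v'-Az\|_Y\le\epsilon\|z\|,\qquad
  \|z\|\le\kappa(1+2\epsilon)^2\|w-v\|_Y.
$$
By Lemma \ref{lem:dual},
$s^*(A,N_D(v))\ge\kappa^{-1}(1+2\epsilon)^{-2}-\epsilon$. This holds for all
$v\in D$ near $\bar v$, and $\epsilon$ is arbitrary. Hence
$\sigma^*\ge1/\kappa$, which gives the first inequality in \eqref{eq:lower}.

Now let $\kappa>\ussreg\cR$. Apply the classical implicit function theorem
on a complement of $\ker B$. It gives a continuous mapping $\chi$, defined
near $(\bar p,\bar v)$, such that $\chi(\bar p,\bar v)=\bar x$ and
$$
   f(p,\chi(p,v))+\nabla G(p)^Tv=0.
$$
Take $v\in D$ close to $\bar v$ and $z\in N_D(v)$ with $\|z\|=1$. For small
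$t>0$, put $p_t=G^{-1}(tz)$ and $x_t=\chi(p_t,v)$. Then $x_t\in\cR(p_t)$.
By \eqref{eq:LG} and Lemma \ref{lem:red},
\begin{align*}
 \frac{t}{1+\epsilon}\le\|p_t-\bar p\|&\le\kappa\dist(x_t,\cR(\bar p))
 \le\kappa(1+\epsilon)\dist(y(x_t),D)\\
 &\le\kappa(1+\epsilon)\,[\dist(v+tAz,D)+\epsilon t].
\end{align*}
Divide by $t$ and use \eqref{eq:dirder}. This gives
$s(A,N_D(v))\ge\kappa^{-1}(1+\epsilon)^{-2}-\epsilon$. Hence
$\sigma\ge1/\kappa$, and \eqref{eq:lower} is proved.
\end{proof}

The threshold in Theorem \ref{thm:main}(i) is sharp. Uniform hemiregularity
of $({\mathcal V})$ therefore obeys the same radius formula as metric
regularity does \cite{DoLeRo03}. The rank-one construction below is the
usual one for such theorems.

\begin{corollary}\label{cor:radius}
Under the assumptions of Theorem \ref{thm:main}(ii),
$$
 \inf\{\clm e:\ \cR_e\hbox{ is not uniformly hemiregular at }
 (\bar p,\bar x)\}=\frac1{\uhreg\cR}.
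$$
If finite, the infimum is attained at $e(p)=E(p-\bar p)$, with $E$ linear of
rank at most one.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, the infimum is at least $\sigma=1/\uhreg\cR$.
Suppose $\sigma<+\infty$. By \eqref{eq:dirder}, there are $v_k\to\bar v$,
unit vectors $z_k\in N_D(v_k)$ and $d_k\in Y$ such that
$Az_k-d_k\in N_D(v_k)^\circ$ and $\|d_k\|_Y\to\sigma$. Let $z_k^*$ be a
functional of norm one with $\ip{z_k^*}{z_k}=1$, and put
$E_k=-\ip{z_k^*}{\cdot}d_k$. Then $s(A+E_k,N_D(v_k))=0$. Along a
subsequence, $E_k$ converges to some $E$ of rank at most one with
$\|E\|=\sigma$, and
$$
  s(A+E,N_D(v_k))\le\|E-E_k\|\to0.
$$
So $\sigma(A+E)=0$, and Theorem \ref{thm:main}(ii) applies to the perturbed
problem.
\end{proof}

Among earlier results, the closest to Theorem \ref{thm:main} are those of
\cite{DonRoc96,MaSun25}. For canonically perturbed problems, they derive
isolated calmness, and indeed local uniqueness, from metric regularity. In
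\cite{MaSun25} the isolation of solutions is obtained first, from metric
regularity and directional differentiability, and is then a hypothesis of
the index theorem. Here isolation is a conclusion, drawn from solvability
along a single fibre. The implicit multifunction theorem
\cite[Theorem 4.3]{Uder17} holds in general metric spaces, but gives only a
sufficient condition and an upper estimate of the modulus. The next example
lies outside the scope of all these results. It also shows that local
uniqueness cannot be added to our conclusions.

\begin{example} (A uniformly hemiregular problem with vanishing slope)
Let $P=X=\R^2$ be Euclidean, let
$$
  \cR(p)=(p_1+p_2)(1,1)+N_{\R^2_+}(p),
$$
and let $(\bar p,\bar x)=(0,0)$. Inspecting the faces of $\R^2_+$ gives
$\sigma=1$, so $\uhreg\cR=1$. For $t,\epsilon>0$, the set $\cR^{-1}(t,t)$ is
the segment from $(t,0)$ to $(0,t)$, whereas
$\cR^{-1}(t+\epsilon,t)=\{(t+\epsilon,0)\}$. So $\cR$ is not metrically
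regular at $(0,0)$. For $x=(t+\epsilon,t)$, the displacement
$p\mapsto\dist(x,\cR(p))$ has a positive local minimum at each $p>0$ with
$p_1+p_2=t+\epsilon/2$. Hence its strict outer slope, which
\cite[Theorem 4.3]{Uder17} requires to be positive, is zero.
\end{example}

\begin{remark}
Suppose that $\cR$ parameterizes the feasible region of the problem of
minimizing $\varphi$ over $\cR(\bar p)$, and that this problem is calm at a
local solution $\bar x$ with modulus $\zeta$, in the sense of
\cite[Definition 3.1]{Uder17}. By \cite[Theorem 3.3]{Uder17}, the penalty
function $\varphi+l\dist(\cdot,\cR(\bar p))$ is exact at $\bar x$ for
$l>\zeta\cdot\uhreg\cR$. If $\sigma>0$, Theorem \ref{thm:main} turns this
into the explicit condition $l>\zeta/\sigma$.
\end{remark}


\section{Uniform hemiregularity and second-order optimality conditions}
\label{Sect:5}

Consider the problem
$$
  \min\varphi(\xi)\quad\hbox{subject to}\quad\psi(\xi)\in\cK,
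  \leqno({\mathcal P})
$$
where $\varphi:\R^k\to\R$ and $\psi:\R^k\to\R^m$ are $C^2$, and $\cK$ is a
closed convex cone. All norms in this section are Euclidean. The KKT mapping
is
$$
 \Theta(\xi,\lambda)=\big(\nabla\varphi(\xi)+\nabla\psi(\xi)^T\lambda,\
 -\psi(\xi)+N_{\cK^\circ}(\lambda)\big).
$$
Let $\bar p=(\bar\xi,\bar\lambda)$ satisfy $0\in\Theta(\bar p)$, and write
$\bar\psi=\psi(\bar\xi)$. Assume that the indicator of $\cK^\circ$ is
reducible at $\bar\lambda$ by means of a mapping $\Gamma$. Put
\begin{gather*}
 H=\nabla^2(\varphi+\ip{\bar\lambda}{\psi})(\bar\xi),\qquad
 J=\nabla\psi(\bar\xi),\qquad
 Q=\nabla^2\ip{\bar\psi}{\Gamma}(\bar\lambda),\\
 C=N_{\cK^\circ}(\bar\lambda)^\circ\cap\bar\psi^\perp,\qquad L=C\cap(-C).
\end{gather*}
For $F=C$ and $F=L$, define
$$
  q_F(\xi)=\ip{H\xi}{\xi}+\sup_{\mu\in F}\,[2\ip{J\xi}{\mu}-\ip{Q\mu}{\mu}].
$$
We shall use the conditions
\begin{gather}
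 \mu\in C,\quad J^T\mu=0,\quad\ip{Q\mu}{\mu}=0\quad\Longrightarrow\quad
 \mu=0,\label{eq:SR}\\
 q_L(\xi)>0\quad\hbox{for all }\xi\ne0.\label{eq:SS}
\end{gather}
They are identified with classical conditions in the proof of Corollary
\ref{cor:sdp}.

\begin{theorem}\label{thm:kkt}
If \eqref{eq:SR} and \eqref{eq:SS} hold, then $\Theta$ is uniformly
hemiregular at $(\bar p,0)$. Conversely, uniform hemiregularity at
$(\bar p,0)$ implies \eqref{eq:SR}, and it implies \eqref{eq:SS} whenever
$q_C\ge0$ on $\R^k$.
\end{theorem}

\begin{proof}
We first check that $Q$ is positive semidefinite on the subspace $C-C$. For
$\lambda\in\cK^\circ$ near $\bar\lambda$,
$$
 0\ge\ip{\bar\psi}{\Gamma(\lambda)}=\ip{\bar\psi}{\lambda-\bar\lambda}
 +\tfrac12\ip{Q(\lambda-\bar\lambda)}{\lambda-\bar\lambda}
 +o(\|\lambda-\bar\lambda\|^2),
$$
with equality if $\Gamma(\lambda)\in C$. Given $\mu,\mu'\in C$, apply this to
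$\Gamma^{-1}(t\mu)$, to $\Gamma^{-1}(t\mu')$ and to their midpoint.
Eliminating the linear terms and letting $t\to0^+$ gives
$\ip{Q(\mu-\mu')}{\mu-\mu'}\ge0$.

The mapping $\Theta$ has the form $\cR$, with
$$
  B=-I,\qquad D=\{0\}\times N_{\cK^\circ}(\bar\lambda),\qquad
  \bar v=(0,\bar\psi),\qquad A=\begin{pmatrix}H&J^T\\-J&Q\end{pmatrix}.
$$
Every normal cone to $D$ has $\R^k$ as its first factor, and
$N_D(\bar v)=\R^k\times C$. Changing the sign of the first block row of $A$
therefore leaves $\sigma$ unchanged, and it makes $A$ symmetric. For
$z=(\xi,\mu)$ and $z'=(\xi',\mu')$, put
$b(z,z')=\ip{H\xi}{\xi'}+\ip{Q\mu}{\mu'}$. By Theorem \ref{thm:main} and
Proposition \ref{pro:sym}(ii), $\Theta$ is uniformly hemiregular iff
$b(z,z)>0$ for every nonzero $z$ in the cone
$$
  U=\{(\xi,\mu)\in\R^k\times C:\ H\xi+J^T\mu=0,\ Q\mu-J\xi\perp L\}.
$$

Assume \eqref{eq:SR} and \eqref{eq:SS}, and let $z=(\xi,\mu)\in U$ be
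nonzero. Since $Q$ is positive semidefinite on $C-C$,
$$
  q_L(\xi)=\ip{H\xi}{\xi}+\sup_{\nu\in L}\,[2\ip{Q\mu}{\nu}-\ip{Q\nu}{\nu}]
  \le b(z,z).
$$
So $b(z,z)>0$ if $\xi\ne0$. If $\xi=0$, the same follows from \eqref{eq:SR}.

Conversely, let $\Theta$ be uniformly hemiregular. If $\mu$ satisfies the
premises of \eqref{eq:SR}, then $Q\mu\perp L$. Hence $z=(0,\mu)$ lies in $U$
and $b(z,z)=0$, so $\mu=0$.

Assume in addition that $q_C\ge0$. We claim that $b$ is positive
semidefinite on the subspace
$$
  Z=\{(\xi,\mu)\in\R^k\times L:\ Q\mu-J\xi\perp L\}.
$$
Let $z_0=(\xi_0,\mu_0)\in Z$. By Proposition \ref{pro:sym}(i), there is
$z_1=(\xi_1,\mu_1)$ with
$$
  H\xi_1+J^T\mu_1=H\xi_0+J^T\mu_0,\qquad J\xi_1-Q\mu_1\in N_C(\mu_1).
$$
The vector $J\xi_1-Q\mu_1$ is orthogonal to $L$ and to $\mu_1$. By
concavity, $\mu_1$ attains the supremum in $q_C(\xi_1)$, so
$b(z_1,z_1)=q_C(\xi_1)\ge0$. Moreover, $z=z_1-z_0$ lies in $U$, and
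$$
   b(z,z_1)=\ip{\mu_1-\mu_0}{Q\mu_1-J\xi_1}=0.
$$
Hence $b(z_0,z_0)=b(z_1,z_1)+b(z,z)\ge0$, as claimed.

Now suppose $q_L(\xi_0)\le0$. A quadratic function bounded above on a
subspace attains its supremum there. So there is $\mu_0$ with
$z_0=(\xi_0,\mu_0)\in Z$ and $b(z_0,z_0)=q_L(\xi_0)\le0$. By the claim,
$b(z_0,\cdot)$ vanishes on $Z$. Since $s(A,\R^k\times L)>0$, the compression
of $A$ to $\R^k\times L$ is invertible. Thus there is $z'=(\xi',\mu')\in Z$
with $H\xi'+J^T\mu'=\xi_0$. Then
$$
  0=b(z_0,z')=\ip{\xi_0}{H\xi'}+\ip{J\xi_0}{\mu'}=\|\xi_0\|^2,
$$
which proves \eqref{eq:SS}.
\end{proof}

The splitting $z_0=z_1-z$ used above is modelled on the conjugate cone
characterization of positive definite matrices by Han and Mangasarian
\cite{HanMan84}.

\begin{corollary}\label{cor:sdp}
Let $\cK$ be either $\{0\}\times\R^{j}_-$ or the cone of negative
semidefinite matrices. Let $\bar\xi$ be a local minimizer of
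$({\mathcal P})$ with multiplier $\bar\lambda$. Then $\Theta$ is uniformly
hemiregular at $(\bar p,0)$ iff the strict Robinson condition and the strong
second-order sufficient condition hold.
\end{corollary}

\begin{proof}
In the first case take $\Gamma(\lambda)=\lambda-\bar\lambda$, so that $Q=0$.
Then \eqref{eq:SR} is the dual form of the strict Robinson (that is, strict
Mangasarian--Fromovitz) condition. The function $q_L$ equals
$\ip{H\xi}{\xi}$ on the common kernel of the gradients of the equality
constraints and of the inequality constraints with positive multiplier, and
$+\infty$ elsewhere. Likewise, $q_C$ equals $\ip{H\xi}{\xi}$ on the critical
cone, and $+\infty$ elsewhere.

In the second case, diagonalize $\bar\lambda$ and $\bar\psi$ simultaneously.
Let $\alpha$ index the positive eigenvalues $\lambda_i$ of $\bar\lambda$,
let $\gamma$ index the negative eigenvalues $\psi_j$ of $\bar\psi$, and let
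$\beta$ contain the remaining indices. Put $\omega=\beta\cup\gamma$. Obtain
$\Gamma(\lambda)$ from $\lambda-\bar\lambda$ by replacing its $\omega\omega$
block with the Schur complement
$\lambda_{\omega\omega}-\lambda_{\omega\alpha}\lambda_{\alpha\alpha}^{-1}
\lambda_{\alpha\omega}$. Then
$$
 C=\{\mu:\ \mu_{\beta\beta}\succeq0,\ \mu_{\beta\gamma}=0,\
 \mu_{\gamma\gamma}=0\},\qquad
 \ip{Q\mu}{\mu}=2\sum_{i\in\alpha,\,j\in\gamma}
 \frac{|\psi_j|}{\lambda_i}\,\mu_{ij}^2.
$$
It follows that
$$
 q_L(\xi)=\ip{H\xi}{\xi}+2\sum_{i\in\alpha,\,j\in\gamma}
 \frac{\lambda_i}{|\psi_j|}\,(J\xi)_{ij}^2
 \quad\hbox{if }(J\xi)_{\alpha\alpha}=0,\ (J\xi)_{\alpha\beta}=0,
$$
and $q_L(\xi)=+\infty$ otherwise. So \eqref{eq:SS} is the strong
second-order sufficient condition of \cite{Sun06} for the multiplier
$\bar\lambda$. The function $q_C$ is given by the same formula, with the
further restriction $(J\xi)_{\beta\beta}\preceq0$. The set
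$\{\mu\in C:\ip{Q\mu}{\mu}=0\}$ is the polar of
$T_\cK(\bar\psi)\cap\bar\lambda^\perp$. So \eqref{eq:SR} is the dual form of
the strict Robinson condition
$J\R^k+(T_\cK(\bar\psi)\cap\bar\lambda^\perp)=\R^m$.

In both cases, the strict Robinson condition implies Robinson's constraint
qualification and the uniqueness of the multiplier. The second-order
necessary condition at a local minimizer then reads $q_C\ge0$ (see
\cite[Sections 5.2 and 5.3]{BonSha00}). Theorem \ref{thm:kkt} completes the
proof.
\end{proof}

At such a minimizer, robust isolated calmness of the KKT solution mapping is
characterized by the strict Robinson condition together with the ordinary
second-order sufficient condition \cite{DiSuZh17}. Metric regularity of
$\Theta$ is characterized by constraint nondegeneracy together with the
strong second-order sufficient condition \cite{ChChSuZh25,DonRoc96,Sun06}.
Corollary \ref{cor:sdp} places uniform hemiregularity between the two: it
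combines the constraint qualification of the first with the second-order
condition of the second. In particular, the strong second-order condition,
which \cite{ChChSuZh25,DonRoc96} derive from metric regularity, is already
forced by solvability along the single fibre $\Theta(\bar p)$.


\end{document}
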